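# Virtual Values for Bidders with Private Ex Post ROI Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue maximization for bidders with ex post return on investment (ROI) constraints when both the value and the ROI target are private. Types are independent across bidders and finitely supported, and payments are nonnegative. A bidder's value and target may be arbitrarily correlated. We first determine the optimal auction for a single bidder, by an explicit recursion that needs no regularity condition. We then use this solution to define virtual values. In every downward-closed set system, maximizing virtual welfare and offering each selected bidder a menu of lotteries is dominant-strategy incentive compatible (DSIC) and earns at least $1/2.8$ of the optimal DSIC revenue. The previous guarantee for private targets was for a single item and decayed with the largest target. When targets are public, our auction earns at least $1/e$ of the optimal Bayesian revenue, and this constant is tight for it.

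## 1 Introduction

Advertisers on online platforms often set an ROI target: the value they receive must be at least a given multiple of what they pay. Lv, Bei, Zheng and Wu [10] studied the *ex post* form of this constraint, which must hold at every bid profile. For public targets, they characterized truthful auctions and found the optimal auction for one bidder under a regularity condition. That auction is randomized. A constrained bidder values the good at more than she may pay for it, so a small increase in her chance of winning can induce a large increase in her payment.

They left two questions open. The first concerns several bidders, where it was unclear how a virtual value could account for the constraint. The second concerns private targets, which make types two-dimensional. Zhuang et al. [14] recently studied private targets. They gave a deterministic single-item auction whose guarantee approaches $1/\bar M$, where $\bar M$ is the largest possible target. They also noted that the optimal mechanism is unknown even for one bidder.

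In this paper we solve the single-bidder problem. We also show that Myerson's reduction from revenue to virtual welfare holds up to a small constant, however large the targets are.

### 1.1 Our Results

We assume independent bidders, finite supports and nonnegative payments.

**One bidder (Theorem 1).** For every joint distribution of value and target, a scalar recursion gives the optimal revenue and an optimal menu of lotteries.

**Virtual values (Theorem 2).** The recursion assigns a virtual value to the highest unit price that a bidder can afford. Our *shortlist auction* selects a feasible set of maximum virtual welfare and offers each member a menu. It is DSIC. It is exactly optimal among DSIC auctions that never *overbook*, meaning that the bidders with a positive chance of winning always form a feasible set. This class contains all deterministic auctions. The auction runs in polynomial time whenever a maximum-weight feasible set can be found in polynomial time.

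**Revenue guarantee (Theorems 3 and 4).** In every downward-closed set system, the shortlist auction earns at least $1/2.8$ of the revenue of any DSIC auction. With public targets it earns at least $1/e$ of the optimal Bayesian revenue. No DSIC auction without overbooking can guarantee a larger constant than $1/e$.

Appendix B extends the single-bidder solution and the factor $2.8$ to arbitrary bounded distributions. It also extends the factor $e$ to position auctions with public targets. Appendix C shows that, with private targets, no DSIC auction can guarantee a constant fraction of the Bayesian optimum. We do not characterize the optimal multi-bidder auction when overbooking is allowed.

### 1.2 Related Work

The closest works are [10] and [14]. Zhuang et al. [14] show that convex pricing suffices for one bidder, and they describe which types buy each quantity. They solve the case of a public value, and the case of a public target under decreasing marginal revenue. Our Lemma 2 strengthens their convexification and extends it to interim rules. Counting the buyers of each marginal unit is Wilson's demand-profile method [13].

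Golrezaei et al. [8] and Balseiro et al. [3] study ROI constraints that hold in expectation. Private budgets are treated in [6, 7]. Berzack et al. [4] show that Myerson's auction [11] remains optimal under constraints such as no-overbidding.

Our multi-bidder analysis follows the marginal revenue approach of Bulow and Roberts [5] and Alaei et al. [2]. The latter show that approximate linearity of single-agent revenue implies approximate optimality, and they obtain a logarithmic factor in downward-closed environments for a broad class of agents. For a single item, ex ante relaxations give better constants than ours once the corresponding single-agent problems are solved [1, 2]. Our contribution is a constant for ROI-constrained bidders in *all* downward-closed set systems, with an explicit DSIC implementation. The rearrangement of types in Lemma 4 is standard [2, 4, 9]. Offering a selected bidder a conditionally optimal mechanism goes back to Ronen [12].

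## 2 Preliminaries

There are $n$ bidders and a nonempty family $\mathcal F$ of feasible winner sets, closed under taking subsets. Bidder $i$ has a value $t_i>0$ and an ROI target $M_i\ge1$. Her *cap* is $c_i=t_i/M_i$, and her type is $\theta_i=(t_i,c_i)$. Types are independent and finitely supported. A target is *public* if it is constant on the support.

A mechanism maps reports to a lottery over $\mathcal F$, with winning probabilities $x_i$, and to payments $p_i\ge0$. An outcome $(x,p)$ is *affordable* for $(t,c)$ if $p\le cx$. As in [10, 14], utility is $tx-p$ for affordable outcomes and $-\infty$ otherwise.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, whatever the others report, reporting her true type maximizes each bidder's utility and makes it nonnegative.

Let $\mathrm{OPT}$ be the optimal expected revenue of a truthful mechanism. For this benchmark we require truthfulness only on the supports. Let $\mathrm{OPT}_B\ge\mathrm{OPT}$ be the optimum when $0\le p_i\le c_ix_i$ holds at every profile but truthful reporting need only be a Bayes–Nash equilibrium.

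We describe a menu by dividing winning probability into small units, each with its own price.

**Definition 2 (Tariff).** A *tariff* is a measure $\mu$ on unit prices $[0,\infty)$ with mass $|\mu|\le1$ and finite first moment. For $0\le x\le|\mu|$, let $\pi_\mu(x)$ be the cost of its cheapest $x$ units. Type $(t,c)$ buys the quantity
$$x_\mu(t,c)=\min\big\{\mu[0,t],\ \max\{x:\pi_\mu(x)\le cx\}\big\}$$
and pays $w_\mu(t,c)=\pi_\mu(x_\mu(t,c))$.

The function $\pi_\mu$ is convex and nondecreasing, and $x_\mu$ is the largest affordable quantity that maximizes utility. Offering a tariff is therefore truthful. By continuity,
$$x_\mu(t,c)=\mu[0,t]\quad\text{or}\quad w_\mu(t,c)=c\,x_\mu(t,c).\tag{1}$$

A *bundle* for $(t,c)$ is a measure $\chi\le\mu$ that is supported on $[0,t]$ and whose cost $\int s\,d\chi(s)$ is at most $c|\chi|$.

**Lemma 1.** *The payment $w_\mu(t,c)$ is the largest cost of a bundle for $(t,c)$. In particular, it is nondecreasing in $t$ and $c$.*

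*Proof.* The purchase itself is a bundle. Any bundle $\chi$ has $|\chi|\le\mu[0,t]$ and $\pi_\mu(|\chi|)\le c|\chi|$, so $|\chi|\le x_\mu$. In the first case of (1), the purchase contains $\chi$. In the second, the cost of $\chi$ is at most $c|\chi|\le cx_\mu=w_\mu$. ∎

## 3 The Structure of DSIC Auctions

In a truthful auction, a bidder faces a menu that depends on the other reports. Her *interim* allocation $X(\theta)$ and payment $P(\theta)$ are averages over those reports. They need not form a truthful single-bidder mechanism, because averaging can make a deviation affordable. Nevertheless, one tariff controls them for all types.

**Lemma 2.** *For every truthful mechanism and every bidder, there is a tariff $\mu$ such that each type $\theta=(t,c)$ satisfies:*

1. $x_\mu(\theta)\ge X(\theta)$;
2. $w_\mu(\theta)\ge P(\theta)+c\,(x_\mu(\theta)-X(\theta))$;
3. $\pi_\mu(b)\ge c\,(b-X(\theta))$ *for all* $0\le b\le|\mu|$.

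*Proof.* First fix the other reports. The bidder's menu consists of $(0,0)$ and the outcomes she can obtain. Let $\nu$ be the tariff whose price function is the lower boundary of the closed convex hull of this menu. We claim that the outcome $(x,p)$ of type $(t,c)$ satisfies
$$\pi_\nu(x)\le p,\qquad x\le\nu[0,t],\qquad \int_{[0,t]}(c-s)\,d\nu\le cx-p,\qquad \int(c-s)^+d\nu\le cx.\tag{2}$$

The first inequality is immediate. For the next two, put $x'=\nu[0,t]$ and $p'=\pi_\nu(x')$, so the third reads $cx'-p'\le cx-p$. The quantity $x'$ is the largest maximizer of $tb-\pi_\nu(b)$. Thus $(x',p')$ is an extreme point of the hull, and hence a menu entry or a limit of entries. There are two cases.

- Suppose $tx'-p'>tx-p$. Every entry with a larger surplus than $(x,p)$ is unaffordable, so $p'\ge cx'$. This gives the third inequality. Also $(t-c)x'\ge tx'-p'>tx-p\ge(t-c)x$, which gives the second.
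- Suppose $tx'-p'=tx-p$. Then $x$ is also a maximizer, so $x\le x'$. Subtracting $(t-c)x'\ge(t-c)x$ gives the third inequality.

The last integral in (2) is the supremum of $cx''-p''$ over menu entries $(x'',p'')$. An entry with $cx''-p''\ge0$ is affordable, so $tx\ge tx-p\ge tx''-p''$. Multiplying by $c/t\le1$ gives $cx\ge cx''-p''$. This proves (2).

Now let $\mu$ be the expectation of $\nu$ over the other types. Then (2) holds for $(\mu,X,P)$. Its last three inequalities are linear. For the first, averaging the cheapest $x$ units of each $\nu$ gives a submeasure of $\mu$ with mass $X$ and cost at most $P$.

Since $P\le cX$, the first two inequalities give part 1. Part 2 says $cx_\mu-w_\mu\le cX-P$. This is the third inequality in the first case of (1), and it follows from $P\le cX$ in the second. Finally, $cb-\pi_\mu(b)\le\int(c-s)^+d\mu\le cX$, which is part 3. ∎

For a single bidder, parts 1 and 2 recover the fact that tariffs are optimal [14].

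## 4 Optimal Auction Design for a Single Bidder

Let $z_1<\dots<z_K$ be the caps in the support. Let $T_k$ be the set of values of types with $c\ge z_k$, and write
$$q_k=\Pr[c\ge z_k],\qquad S_k(s)=\Pr[t\ge s,\ c\ge z_k].$$
For later use, we solve the problem above every cap threshold:
$$R_j=\sup_\mu\ \mathbb E\big[w_\mu(\theta)\,\mathbf 1\{c\ge z_j\}\big].$$
By Lemma 2, the optimal single-bidder revenue is $R_1$.

**Theorem 1 (Optimal auction).** *Fix $j$. Set $V_j=z_jq_j$, and for $k=j+1,\dots,K$ set*
$$\sigma_k=\max\Big\{0,\ \max_{s\in T_k}\frac{sS_k(s)-V_{k-1}}{s-z_{k-1}}\Big\},\qquad V_k=V_{k-1}+\sigma_k(z_k-z_{k-1}).\tag{3}$$
*Then $R_j=V_K$.*

*To attain it, let $s_k$ achieve the inner maximum. Put $r_k=(s_k-z_k)/(s_k-z_{k-1})$ if $\sigma_k>0$, and $r_k=1$ otherwise. Define $y_K=1$ and $y_{k-1}=r_ky_k$. An optimal tariff $\mu^j$ consists of*

- *block $j$, of mass $y_j$ at unit price $z_j$;*
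- *for each $k>j$, block $k$, of mass $y_k-y_{k-1}$ at unit price $s_k$.*

*All prices in $\mu^j$ are at least $z_j$.*

Each step of (3) draws the tangent from $(z_{k-1},V_{k-1})$ to the revenue curve $sS_k(s)$ of the remaining types. It follows that tangent to the next cap, or stays level if the tangent slopes down.

**Example 1.** Let the types $(1,1)$, $(2,2)$ and $(6,2)$ have probabilities $1/2$, $1/4$ and $1/4$. The best posted price earns $1$. The recursion gives $V_1=1$, $s_2=6$, $V_2=11/10$ and $r_2=4/5$. The optimal auction sells probability $4/5$ for a payment of $4/5$, or the item with certainty for a payment of $2$.

We prove the theorem in three steps. We establish a tangent inequality, use it to bound every tariff, and show that $\mu^j$ meets the bound.

*Proof. Step 1.* We show by induction that $V_k\ge z_kq_k$ and, for $k>j$,
$$sS_k(s)\le V_{k-1}+\sigma_k(s-z_{k-1})\qquad\text{for all }s>z_{k-1}.\tag{4}$$
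On an interval where $S_k$ is a constant $S$, the ratio in (3) equals $S-(V_{k-1}-z_{k-1}S)/(s-z_{k-1})$. This is nondecreasing in $s$, because $V_{k-1}\ge z_{k-1}q_{k-1}\ge z_{k-1}S$. So rounding $s$ up to the next element of $T_k$ cannot lower the ratio. If there is no such element, then $S_k(s)=0$. This proves (4), and taking $s=z_k$ gives $V_k\ge z_kq_k$.

*Step 2.* Take any tariff $\mu$, with marginal price $m(x)=\pi_\mu'(x)$ and average price $a(x)=\pi_\mu(x)/x$. The function $a$ is continuous and nondecreasing, and $m\ge a$. For almost every $x$, a type who buys at least $x$ has $t\ge m(x)$ and $c\ge a(x)$. Hence
$$\mathbb E\big[w_\mu\mathbf 1\{c\ge z_j\}\big]\le\int_0^{|\mu|}m(x)\Pr\big[t\ge m(x),\ c\ge\max\{a(x),z_j\}\big]\,dx.\tag{5}$$
Let $V$ interpolate linearly between $(0,0),(z_j,V_j),\dots,(z_K,V_K)$ and be constant afterwards. Put $G(x)=xV(a(x))$. Almost everywhere, $G'$ is at least the integrand in (5):

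- Where $a\le z_j$, we have $G=q_j\pi_\mu$, so $G'=q_jm$.
- Where $z_{k-1}<a\le z_k$ with $k>j$, we have $G(x)=xV_{k-1}+\sigma_k(\pi_\mu(x)-z_{k-1}x)$. By (4), $G'\ge mS_k(m)$.
- Where $a>z_K$, the integrand is zero and $G'=V_K$.

So the integral is at most $G(|\mu|)\le V_K$.

*Step 3.* Blocks $j,\dots,k$ of $\mu^j$ have total mass $y_k$ and cost at most $z_ky_k$. Indeed, if $\sigma_k>0$, the definition of $r_k$ gives
$$z_{k-1}y_{k-1}+s_k(y_k-y_{k-1})=z_ky_k,$$
and otherwise block $k$ is empty.

Consider a type $(t,z_k)$ with $k\ge j$. Take these blocks and delete those priced above $t$. Since $t\ge z_k$, every deleted unit costs more than the cap, so what remains is affordable and is a bundle. By Lemma 1, the revenue of $\mu^j$ from these types is at least
$$y_jz_jq_j+\sum_{k>j}(y_k-y_{k-1})\,s_kS_k(s_k).$$
By (3), $V_k=r_kV_{k-1}+(1-r_k)s_kS_k(s_k)$. So the $k$th summand is $y_kV_k-y_{k-1}V_{k-1}$, and the total is $V_K$. ∎

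## 5 Virtual Values for Multiple Bidders

We define the following objects for each bidder, omitting her index when it is clear. Put $q_{K+1}=R_{K+1}=0$.

**Definition 3 (Virtual value).** Let $\widehat R$ be the least concave function on $[0,1]$ with $\widehat R(q_k)\ge R_k$ for $1\le k\le K+1$. The *virtual value* $\phi(z_k)$ is its slope on $[q_{k+1},q_k]$. For a cap $c$ outside the support, use the largest $z_k\le c$, or $z_1$ if there is none.

Since $R_1\ge\dots\ge R_K\ge0$, the function $\phi$ is nonnegative and nondecreasing. It satisfies
$$\mathbb E\big[\phi(c)\mathbf 1\{c\ge z_k\}\big]=\widehat R(q_k).\tag{6}$$
The argument of $\widehat R$ is the probability that the bidder is *offered* a menu, which can exceed the probability that she wins.

**The shortlist auction.**

1. Select $W\in\mathcal F$ maximizing $\sum_{i\in W}\phi_i(c_i)$, breaking ties by a fixed order on sets.
2. For each $i\in W$, find the least $j$ such that she would be selected if she reported cap $z_j$. Give her the outcome that her reported type buys from her tariff $\mu^j$.
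3. Run these lotteries independently. Bidders outside $W$ receive and pay nothing.

The winners form a subset of $W$, so the auction is feasible. When every target is $1$, it is Myerson's auction up to ties. Write
$$\Phi=\mathbb E\Big[\max_{W\in\mathcal F}\sum_{i\in W}\phi_i(c_i)\Big].$$
A mechanism *never overbooks* if $\{i:x_i>0\}\in\mathcal F$ at every profile.

**Theorem 2.** *The shortlist auction is truthful for all types and has expected revenue $\Phi$. No truthful mechanism that never overbooks earns more.*

The proof uses an exchange lemma. Although types are two-dimensional, selecting them by cap alone loses nothing.

**Lemma 3.** *For every tariff $\mu$ and every event $A$, which may depend on the type and on other randomness,*
$$\mathbb E[w_\mu(\theta)\mathbf 1_A]\le\widehat R(\Pr[A]).$$

*Proof.* Choose $k$ with $q_{k+1}\le\Pr[A]\le q_k$. Let $y$ be the largest quantity with $\pi_\mu(y)\le z_ky$, and put $h=z_ky$. Every type with $c\le z_k$ pays at most $h$.

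Obtain $\mu'$ by repricing the cheapest $y$ units of $\mu$ at $z_k$. Consider a type with $c\ge z_k$. The repriced units form a bundle for her, of cost $h$. If she bought more than $y$ from $\mu$, then $\pi_\mu(y)=h$, so her old purchase remains a bundle of the same cost. Otherwise $w_\mu\le h$. Thus $w_{\mu'}\ge\max\{w_\mu,h\}$ for all such types.

Let $L(q)=\mathbb E[(w_\mu-h)^+]+hq$. Then $\mathbb E[w_\mu\mathbf 1_A]\le L(\Pr[A])$. Since $(w_\mu-h)^+$ vanishes when $c\le z_k$,
$$L(q_k)=\mathbb E\big[\max\{w_\mu,h\}\mathbf 1\{c\ge z_k\}\big]\le R_k,$$
$$L(q_{k+1})=\mathbb E\big[\max\{w_\mu,h\}\mathbf 1\{c>z_k\}\big]\le R_{k+1}.$$
As $L$ is affine and $\widehat R$ is concave, $L\le\widehat R$ on $[q_{k+1},q_k]$. ∎

*Proof of Theorem 2.* Fix a bidder and the other reports. Whether she is selected depends only on her virtual value, and it is monotone in that value. If she can never be selected, there is nothing to check.

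Otherwise let $j$ be her threshold index. If she is not selected, her cap is below $z_j$, and she would buy nothing from $\mu^j$. So she always receives her purchase from a tariff that does not depend on her report. This proves truthfulness.

Her expected payment is $R_j$. Either $j=1$ or $\phi(z_{j-1})<\phi(z_j)$. So $q_j$ is an endpoint or a corner of $\widehat R$, and $R_j=\widehat R(q_j)$. By (6), her expected payment is $\mathbb E[\phi_i(c_i)\mathbf 1\{i\in W\}]$. Summing gives $\Phi$.

Now take any truthful mechanism, and again fix a bidder and the other reports. Let $A$ be the set of her types with $x_i>0$. She pays nothing outside $A$, so Lemmas 2 and 3 bound her expected payment by $\widehat R(\Pr[A])$.

If $A$ is nonempty, let $z_k$ be the least cap in it. Any type with a larger cap can get positive utility by imitating a type in $A$ with cap $z_k$, so she also lies in $A$. Hence $\widehat R(\Pr[A])=\mathbb E[\phi\mathbf 1_A]$. The revenue is therefore at most $\mathbb E\big[\sum_{i:x_i>0}\phi_i(c_i)\big]$. Without overbooking, this is at most $\Phi$. ∎

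Truthfulness and the revenue formula use only the monotonicity of step 1. So any deterministic monotone $\alpha$-approximation algorithm for virtual welfare gives a truthful auction with revenue at least $\Phi/\alpha$.

## 6 Revenue Guarantees

We now compare the shortlist auction with mechanisms that may overbook.

**Theorem 3 (Approximation).** *For independent, finitely supported types and every downward-closed $\mathcal F$:*

1. $\mathrm{OPT}\le2.8\,\Phi$;
2. *if all targets are public, then* $\mathrm{OPT}_B\le e\,\Phi$.

We cut the benchmark's interim allocation into layers $\{X\ge y\}$. On layer $y$, we use the part of the benchmark's menu below allocation $\beta y$, magnified by $1/(\beta y)$. A type then pays about $P/(\beta y)$ on each layer $y\in[X/\beta,X]$, for a total of about $P\ln\beta/\beta$. The next lemma bounds all such payments together.

**Lemma 4.** *Let $X_i$ be the interim allocation rules of any mechanism, and let $\mu_{i,y}$, $0<y\le1$, be measurable families of tariffs. Then*
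$$\sum_i\mathbb E\int_0^{X_i(\theta_i)}w_{\mu_{i,y}}(\theta_i)\,dy\le\Phi.$$

*Proof.* By Lemma 3, the left side is at most $\sum_i\int_0^1\widehat R_i(\Pr[X_i\ge y])\,dy$.

Independently for each $i$, couple $\theta_i$ with a uniform $u_i\in[0,1]$ so that $X_i(\theta_i)$ is a nonincreasing function of $u_i$. The vector $(\widehat R_i'(u_i))_i$ has the same law as $(\phi_i(c_i))_i$. The mechanism chooses a feasible set, and given $(\theta_i,u_i)$ this set contains $i$ with probability $X_i(\theta_i)$. Therefore
$$\Phi\ge\sum_i\mathbb E\big[\widehat R_i'(u_i)X_i(\theta_i)\big]=\sum_i\int_0^1\widehat R_i(\Pr[X_i\ge y])\,dy.\qquad∎$$

*Proof of Theorem 3.* By Lemma 4, it suffices to construct, for each bidder, tariffs $\mu_y$ such that every type satisfies
$$\int_0^{X(\theta)}w_{\mu_y}(\theta)\,dy\ge P(\theta)/\rho,\tag{7}$$
with $\rho=2.799$ in part 1 and $\rho=e$ in part 2. A type with $X=0$ has $P=0$, so we only need to check types with $X>0$.

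*Part 1.* Take $\mu$ from Lemma 2 and put $\beta=3.52$. Let $\mu_y$ consist of the cheapest $\min\{\beta y,|\mu|\}$ units of $\mu$, with mass multiplied by $1/(\beta y)$. This is a tariff.

Fix a type and write $X^*=x_\mu(\theta)$. After scaling, the cheapest $\min\{\beta y,X^*\}$ units form a bundle for her. Substituting $b=\beta y$ and discarding $b<X$ gives
$$\int_0^Xw_{\mu_y}\,dy\ge\frac1\beta\int_X^{\beta X}\pi_\mu(\min\{b,X^*\})\,\frac{db}b.$$
Let $u=\min\{X^*/X,\beta\}$, which lies in $[1,\beta]$ by Lemma 2(1). We use $cX\ge P$ on each of two ranges.

- For $X\le b\le uX$, Lemma 2(3) gives $\pi_\mu(b)\ge P\,(b/X-1)$.
- For $uX<b\le\beta X$, we have $X^*=uX$, and Lemma 2(2) gives $\pi_\mu(X^*)\ge uP$.

Hence
$$\int_0^Xw_{\mu_y}\,dy\ge\frac P\beta\,f(u),\qquad f(u)=u-1-\ln u+u\ln\frac\beta u.$$
Since $f''(u)=u^{-2}-u^{-1}\le0$ on $[1,\beta]$, the minimum of $f$ is at an endpoint. Both $f(1)=\ln\beta$ and $f(\beta)=\beta-1-\ln\beta$ exceed $1.258$. As $3.52/1.258<2.799$, (7) follows.

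*Part 2.* With a public target, values and caps increase together. Reporting a lower type is affordable at every profile. So in a Bayes–Nash equilibrium, no type prefers the interim outcome of a lower type, or the outcome $(0,0)$.

Fix $y$ and scan the types with $X\le ey$ in increasing order. Call a type a *record* if its payment is positive and exceeds all earlier payments in the scan. Let a record have value $t$ and outcome $(X,P)$. Let $(X',P')$ be the outcome of the previous record, or $(0,0)$ if there is none. Then
$$0<P-P'\le t\,(X-X').$$
Build a measure by adding mass $X-X'$ at each record. Place $(P-P')/t$ of this mass at price $t$ and the rest at price $0$.

The mass added up to a record has quantity $X$ and cost $P$. It is a bundle for that record and for every higher type. So every scanned type has a bundle that costs at least her own payment.

The total mass is at most $ey$. Dividing by $ey$ gives a tariff $\mu_y$ with $w_{\mu_y}\ge P/(ey)$ for all types with $X\le ey$. Thus
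$$\int_0^Xw_{\mu_y}\,dy\ge\int_{X/e}^X\frac P{ey}\,dy=\frac Pe.\qquad∎$$

For a single item, Ronen's argument [12] improves part 1 to $\mathrm{OPT}\le2\Phi$. Call the bidder with the highest cap the leader, breaking ties by index. Given the others' types, a bidder who can lead does so exactly when $c\ge z_j$ for some $j$. On that event she contributes at most $R_j$ to the expected revenue, and the others contribute at most $z_jq_j\le R_j$. By (6), $\mathrm{OPT}$ is at most twice the leader's expected virtual value.

In general set systems, the factor $e$ cannot be improved without overbooking, even against the DSIC benchmark. We defer the proof to Appendix A.

**Theorem 4 (Tightness).** *For every integer $M\ge2$ and $\varepsilon>0$, there is a downward-closed instance with i.i.d. finitely supported types and public target $M$ in which*
$$\mathrm{OPT}\ge\Big(\big(\tfrac M{M-1}\big)^{M-1}-\varepsilon\Big)\Phi.$$
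*Hence, over instances with public targets, the suprema of $\mathrm{OPT}/\Phi$ and $\mathrm{OPT}_B/\Phi$ both equal $e$.*

## 7 Conclusion

We found the optimal auction for one bidder whose value and ROI target are both private. For independent bidders, its marginal revenues serve as virtual values in every downward-closed set system, at a constant loss.

Three questions remain. With private targets, the worst-case ratio of the shortlist auction lies between $e$ and $2.8$, and we do not know its exact value. Our extension to position auctions needs public targets. Finally, it would be useful to find a simple auction that uses overbooking to beat $1/e$ in all downward-closed set systems.

## A Proof of Theorem 4

Put $\gamma=M/(M-1)$, so that $\sum_{l\ge0}\gamma^{-l}=M$. Fix large $K$ and $H$. For $k=1,\dots,K$, the cap is $z_k=H^k$ with probability $f_k=\kappa\gamma^{-k}/z_k$, where $\kappa$ normalizes. The value is $Mz_k$.

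*The revenue curve.* Let $(x_k,p_k)$ be the purchase of type $k$ from a tariff. Affordability gives $p_k/z_k\le x_k$. Type $k$ can imitate type $k-1$, and $p_{k-1}\le z_k/H$, so also
$$p_k/z_k\le M(x_k-x_{k-1})+1/H.$$
Fix $j$. Combine these two bounds with weights $1-\lambda_k$ and $\lambda_k$, where $\lambda_k=\min\{1,(k-j)/(M-1)\}$. Setting $x_k=x_K$ for $k>K$ adds only nonnegative terms, so
$$\sum_{k=j}^Kf_kp_k\le\kappa\sum_{k=j}^\infty\gamma^{-k}\big[(1-\lambda_k)x_k+\lambda_kM(x_k-x_{k-1})+1/H\big].$$
The coefficient of $x_k$ in the sum is $\gamma^{-k}[1-(M-1)(\lambda_{k+1}-\lambda_k)]$. It is zero for $k<j+M-1$ and equals $\gamma^{-k}$ afterwards. Thus
$$R_j\le b_j:=\kappa M\eta\,\gamma^{-j},\qquad\text{where }\eta=\gamma^{-(M-1)}+1/H.$$
The polygon through $(0,0)$ and the points $(q_j,b_j)$ has slope $\eta z_j$ on $[q_{j+1},q_j]$ for $j<K$, and slope $M\eta z_K$ on $[0,q_K]$. It is concave, so $\widehat R(q_j)\le b_j$.

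*The environment.* Put $X_0=0$ and $X_k=\gamma^{k-K}$ for $1\le k\le K$. There are $g=M^{K-1}$ groups of $N$ bidders. There are also $g$ labels, of which $g(X_k-X_{k-1})$ have level $k$. These counts are integers. Fix $\delta>0$. A set is feasible if the labels can be matched to the groups so that each group of level $k$ has at most $N(q_k+\delta)$ members in the set. This family is downward-closed.

Let $N\to\infty$. By the law of large numbers, the maximum virtual welfare of a group at level $k$, divided by $N$, tends almost surely to $\widehat R(\min\{1,q_k+\delta\})$. This limit is the same for all groups, there are finitely many matchings, and virtual values are bounded. Hence
$$\lim_{\delta\to0}\lim_{N\to\infty}\frac\Phi{gN}=\sum_k(X_k-X_{k-1})\widehat R(q_k)\le\kappa\eta\,\gamma^{-K}(K+M-1).$$

*A better truthful auction.* Call a bidder active if, for every $k$, at most $N(q_k+\delta)-1$ other members of her group report a cap of at least $z_k$. Match the labels to the groups uniformly at random. An active bidder who reports $z_k$ pays $z_kX_k$. She wins if her group's level is at most $k$, which happens with probability $X_k$. Inactive bidders receive and pay nothing. The winner set is feasible, because a group with an active member satisfies every capacity bound.

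A bidder cannot affect whether she is active. For an active bidder, a higher report is unaffordable. A lower report gives utility at most $Mz_kX_{k-1}\le(M-1)z_kX_k$, which is her truthful utility. So the auction is truthful.

Each bidder is active with probability tending to $1$, so the revenue per bidder tends to $\sum_kf_kz_kX_k=\kappa K\gamma^{-K}$. In the limit, the ratio to $\Phi$ is at least $K/(\eta(K+M-1))$. This tends to $\gamma^{M-1}$ as $K,H\to\infty$. ∎

## B Continuous Distributions and Position Auctions

Let types be independent with arbitrary Borel distributions and bounded values, and let mechanisms be Borel. Round both coordinates of $\theta$ down to the grid $\{\varepsilon(1+\varepsilon)^k:k\ge0\}$, raising any coordinate below $\varepsilon$ to $\varepsilon$. Call the result $\tilde\theta$.

**Proposition 1.** *For all sufficiently small $\varepsilon$, the shortlist auction designed for the rounded distributions earns at least $\mathrm{OPT}/2.8$ on the true distributions. For one bidder, every weak limit point of the rounded tariffs $\mu^1$ as $\varepsilon\to0$ is optimal.*

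*Proof.* Let $\tilde\Phi$ be the auction's revenue on rounded types. Almost surely, true and rounded types produce the same shortlist and thresholds. By Lemma 1, a true type with $c\ge\varepsilon$ pays at least as much as her rounded type. Any other rounded type pays at most $\varepsilon$. So the true revenue is at least $\tilde\Phi-n\varepsilon$.

The proofs of Lemma 2 and of (7) with $\rho=2.799$ do not use finiteness. The expectation of $\nu$ is well defined, since $\nu$ is determined by the suprema of $sx-p$ over the menu, and these are universally measurable in the other types.

If $\mu'$ is $\mu$ with all prices divided by $1+\varepsilon$, Lemma 1 gives $w_\mu(\theta)\le(1+\varepsilon)w_{\mu'}(\tilde\theta)$. Lemma 3 allows events that depend on the unrounded type. So the proof of Lemma 4 gives $\mathrm{OPT}\le2.799(1+\varepsilon)\tilde\Phi$, and the first claim follows.

For one bidder, Lemma 2 and the same scaling give $\mathrm{OPT}\le(1+\varepsilon)\tilde R_1$. So the true revenues of the rounded tariffs tend to $\mathrm{OPT}$. A weak limit of bundles is a bundle, so $w_\mu(\theta)$ is upper semicontinuous in $\mu$. The reverse Fatou lemma finishes the proof. ∎

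The recursion (3) also has a differential form. Write $S(s,a)=\Pr[t\ge s,\ c\ge a]$.

**Proposition 2.** *Let $V$ be continuous and nondecreasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$ and constant on $[D,\infty)$, with $V(0)=0$. Suppose that*
$$V(a)+(s-a)V'(a)\ge sS(s,a)\qquad\text{for all }s\ge a>0,$$
*with equality along a continuous curve $s(a)>a$, $0<a\le D$. Put*
$$y(a)=\exp\Big(-\int_a^D\frac{dz}{s(z)-z}\Big).$$
*Then the optimal single-bidder revenue is $V(D)$. An optimal tariff has mass $y(0^+)$ at price $0$ and mass $y'(a)\,da$ at price $s(a)$.*

*Proof.* In the notation of Step 2 of Theorem 1, $(xV(a(x)))'=V(a)+(m-a)V'(a)\ge mS(m,a)$ almost everywhere on $\{a>0\}$. Units with $a=0$ are free. So every tariff earns at most $V(D)$.

For the stated tariff, $(ay)'=sy'$, so the units up to index $a$ cost $ay(a)$. Deleting the units priced above $t$, as in Step 3, shows that its revenue is at least
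$$\int_0^Ds(a)S(s(a),a)\,y'(a)\,da=\int_0^D(yV)'\,da=V(D).\qquad∎$$

For a cap uniform on $[0,1]$ and target $2$, take $s(a)=2a$, $D=3/4$ and $V(a)=a-2a^2/3$ on $[0,D]$. This recovers the revenue $3/8$ found in [10].

**Proposition 3.** *Let the feasible allocation vectors form a downward-closed polytope in $[0,1]^n$, as in position auctions. With independent, finitely supported types and public targets, some truthful auction earns at least $\mathrm{OPT}_B/e$.*

*Proof.* Choose a vertex $\xi$ maximizing $\sum_i\phi_i(c_i)\xi_i$, with fixed tie-breaking, and let $\Phi$ be the expected maximum. Lemma 4 and Theorem 3(2) hold with the same proofs.

Fix a bidder with target $M$, and fix the other reports. Her coordinate of $\xi$ is nondecreasing in her cap. Let $d_j$ be its increment at $z_j$, where $d_1$ is its value at $z_1$. As before, $d_j>0$ implies $R_j=\widehat R(q_j)$. Allocate
$$x(c)=\sum_jd_j\,x_{\mu^j}(Mc,c),$$
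which is at most her coordinate of $\xi$. The provisional payment $\sum_jd_jw_{\mu^j}(Mc,c)$ has expectation $\mathbb E[\phi_i\xi_i]$.

The provisional outcomes are affordable and deter lower reports. So their utility $U$ satisfies $U(z)\ge(M-1)zx(z)$ and $U(c)\ge U(z)+M\int_z^cx$ for $z\le c$. By the characterization in [10], or [11] when $M=1$, a nondecreasing, right-continuous, piecewise differentiable rule $x$ is truthful with payment
$$p(c)=Mc\,x(c)-\max_{0\le z\le c}\Big\{(M-1)zx(z)+M\int_z^cx\Big\}.$$
This is at least the provisional payment $Mc\,x(c)-U(c)$. Charging it earns at least $\Phi$. ∎

## C The Bayesian Benchmark with Private Targets

**Proposition 4.** *For every integer $J\ge1$, there is a single-item instance with two independent bidders and private targets at most $2^J$ in which $\mathrm{OPT}_B\ge(J/6)\,\mathrm{OPT}$.*

*Proof.* Put $G=2^J$. Bidder 1 has types $(g,j)$ with $1\le g\le G$ and $1\le j\le J$. Type $(g,j)$ has value $t=G^g2^j$, cap $c=G^g(1+1/j)$ and probability $\kappa/t$, where $\kappa$ normalizes. Bidder 2 has two types with target $1$ and values at most $\kappa$. One of them has a small probability $\delta>0$.

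Bidder 1's values are distinct powers of two, so $s\Pr[t\ge s]\le2\kappa$ for every $s$. Any tariff therefore earns at most $2\kappa$ from her. By Lemma 2, $\mathrm{OPT}\le3\kappa$.

Now never serve bidder 2. Give type $(g,j)$ the allocation $x_g=(G+g)/(2G)$ at expected payment $P=t/(2G)<cx_g$. We deter reports of a higher cap by occasionally charging the full cap, a device also used in [4]. Charge $cx_g$ when bidder 2 reports her rare type, and $(P-\delta cx_g)/(1-\delta)$ otherwise. For small $\delta$, both charges lie in $[0,cx_g]$.

Reporting a higher cap now violates the ROI constraint with positive probability. A report with a lower cap has either the same $g$ and a larger $j$, or a smaller $g$. The first gives the same allocation at a higher payment. The second gives utility at most $t(x_g-1/(2G))$, which is the truthful utility. So truthful reporting is an equilibrium, and its revenue is $\kappa GJ/(2G)=\kappa J/2$. ∎
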